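# High-Accuracy List-Decodable Learning of Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Compton, Kane and Li showed that the mean of an identity-covariance Gaussian can be list-decoded to any error $\varepsilon$ when only an $\alpha$-fraction of the data are inliers. We show that high-accuracy list decoding is also possible when the whole dependence structure of the inliers is unknown, and we determine its cost.

Consider binary Markov random fields of bounded degree on $d$ variables, such as Ising models on an unknown graph at any fixed temperature. We give an algorithm that outputs a list containing a model within $\ell_2$ distance $\varepsilon$ of the true parameter vector. Its list size, sample complexity and running time are all $d^{O(\log^2(1/\alpha)/\varepsilon^2)}$. A matching lower bound on the list size shows that the running time is optimal up to a polynomial, unconditionally. It follows that $\Theta(\log^2(1/\alpha)\log d/\varepsilon^4)$ trusted samples are necessary and sufficient for semi-verified learning. The main tools are a filter that reweights the data and its reference measure together, and an estimator that reads the parameters off the filter's weights.

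## 1 Introduction

In list-decodable learning [BBV08, CSV17], an $\alpha$-fraction of a dataset comes from an unknown model and an adversary supplies the rest. The learner returns a short list of models, one of which should be close to the truth. For most known algorithms the error grows as $\alpha$ decreases, however much data is available.

Chen, Compton, Kane and Li [CCKL25] asked whether a longer list can buy arbitrarily small error. For $N(\mu,I)$ they proved that the optimal list size at error $\varepsilon$ is $L=\exp(\Theta(\log^2(1/\alpha)/\varepsilon^2))$. They also gave an algorithm with running time $d^{O(\log L)}+\exp\exp(\widetilde O(\log L))$. As a result, a large untrusted dataset can replace nearly all of the trusted data one would otherwise need.

In their setting, every candidate is a translate of one known distribution. In many learning problems the dependencies among the coordinates are themselves the unknown, and the standard example is a graphical model. Here there is no translation structure. At low temperature, linear statistics need not concentrate, models with nearby parameters can be almost mutually singular, and sampling from a candidate can be intractable.

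A simple approach is to guess some inliers and run a non-robust learner on them. With $O(\log d)$ guessed inliers, this estimates each parameter to constant accuracy [KM17], but the total error can be of order $\sqrt d$. Total error $\varepsilon$ takes $\Omega(d)$ inliers, and hence an exponential list. This leaves the following question.

> *Can an unknown graphical model be list-decoded to arbitrarily small total error in polynomial time, and with how short a list?*

### 1.1 Our Results

Fix integers $\kappa,\Delta\ge1$ and a real number $\beta>0$. Parameter vectors $w=(w_S)$ are indexed by the sets $S\subseteq[d]$ with $1\le|S|\le\kappa$. For $x\in\{\pm1\}^d$, write $x^S=\prod_{i\in S}x_i$ and $H_w(x)=\sum_Sw_Sx^S$. The *degree* of $w$ is the largest number, over vertices $i$, of sets $S\ni i$ with $|S|\ge2$ and $w_S\ne0$.

**Definition 1.1.** Let $\mathcal M$ be the set of vectors $\theta$ of degree at most $\Delta$ with all $|\theta_S|\le\beta$. The Markov random field with parameter $\theta$ is $P_\theta(x)\propto e^{H_\theta(x)}$.

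The case $\kappa=2$ is the Ising model with external fields. We assume no correlation decay and no minimum interaction strength.

**Definition 1.2.** Following [CCKL25], a dataset $X$ of $n$ points is *$\alpha$-pure* for $P_\theta$ if it contains a set $G$ of $\lceil\alpha n\rceil$ independent samples from $P_\theta$. The other points are arbitrary and may depend on $G$. A list has *error* $\varepsilon$ if it contains some $\theta'$ with $\|\theta'-\theta\|_2\le\varepsilon$.

Throughout, $d\ge2$, $0<\alpha\le1/2$ and $0<\varepsilon\le1$. We put
$$\ell=\log(1/\alpha),\qquad K=\ell^2/\varepsilon^2 .$$
Constants depend only on $\kappa,\Delta,\beta$.

**Theorem 1.3.** There is an algorithm with the following guarantee for every $\theta\in\mathcal M$. Given an $\alpha$-pure dataset for $P_\theta$ of size $n\ge d^{O(K)}$, it runs in time $\mathrm{poly}(n)$ and outputs a list of $d^{O(K)}$ elements of $\mathcal M$. With probability at least $0.99$, the list has error $\varepsilon$.

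For fixed $\alpha$ and $\varepsilon$ this is a polynomial-time algorithm. Its exponent has the optimal order.

**Theorem 1.4.** Let $\varepsilon$ be at most a small constant, let $d\ge K^4$, and let $n\ge C/\alpha$. Any algorithm that achieves error $\varepsilon$ with probability $1/2$ for all $\theta\in\mathcal M$ needs list size $d^{\Omega(K)}$.

Thus the optimal list size and the optimal running time are both $d^{\Theta(K)}$. The degree bound cannot be dropped: Section 4.2 shows that dense Ising models need lists of size $e^{\Omega(d)}$, even at high temperature.

The two theorems also determine the number of trusted samples needed for semi-verified learning [CSV17].

**Corollary 1.5.** Suppose that, in addition to the dataset of Theorem 1.3, we receive $O(\ell^2\log d/\varepsilon^4)$ independent trusted samples from $P_\theta$. Then in time $\mathrm{poly}(n)$ we can output a single $\theta'\in\mathcal M$ with $\|\theta'-\theta\|_2\le\varepsilon$, with probability $0.98$. In the range of Theorem 1.4, every algorithm needs $\Omega(\ell^2\log d/\varepsilon^4)$ trusted samples.

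For rapidly mixing models, these guarantees hold in total variation distance as well.

**Corollary 1.6.** Suppose that $\operatorname{Var}f\le C_P\sum_i\mathbb E\operatorname{Var}(f\mid x_{-i})$ under $P_\theta$ for all $f$. Then the model $\theta'$ in Theorem 1.3 or Corollary 1.5 satisfies $d_{\rm TV}(P_\theta,P_{\theta'})=O(\sqrt{C_P}\,\varepsilon)$.

For example, $C_P=O(1)$ under Dobrushin's condition [LP17]. Both corollaries are proved in Appendix A. We do not claim that the number of untrusted samples in Theorem 1.3 is optimal.

### 1.2 Related work

The closest work is [CCKL25], from which we take the problem and the plan of refining a coarse list one scale at a time. Low-accuracy list-decodable mean estimation was developed in [CSV17, DKS18, KSS18]. An exponent of the same form as $K$ appears for Gaussian mean estimation under realizable contamination [DKP26].

Markov random fields can be learned efficiently from clean samples [Bre15, KM17, HKM17], and [DKY25] studies Ising models in total variation. With a small fraction of outliers, [PSBR20] gives statistical rates for Ising models, and [DKSS21] gives an efficient algorithm under Dobrushin's condition. Mixtures of graphical models are studied under structural assumptions in [AHHK12]. We know of no earlier subexponential list achieving arbitrarily small $\ell_2$ error for the class $\mathcal M$.

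Several of our tools have precedents.

- The pruning in Section 4.1 follows the list reduction of [DKS18].
- Section 5.3 fits a sum-of-squares density by maximum likelihood, using a polynomial approximation to the square root of a density ratio. Chen and Kalavasis [CK26] use this method for Gaussian mixtures.
- The thinning in Section 5.4 is the coupling of Edwards and Sokal [ES88].
- Section 5.5 builds on filtering [DKK+16] and its polynomial versions [GSSV24, KSTV25]. Iterating one inequality on one well-chosen set is an idea from Petridis's proof of Plünnecke's inequality [Pet12].

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $U$ for the uniform distribution on a cube. Densities, and the norms $\|f\|_p$ of functions, are taken with respect to $U$. The symbol $\mathbb E_y$ averages over uniform $y$. Running times count operations on real numbers.

The algorithm uses a large constant integer $Q$, fixed in Section 5.8. The constants $c,C>0$ may change from line to line and **never depend on $Q$**. Constants inside $O(\cdot)$ may depend on $Q$.

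Two vertices are *neighbors* in $\theta$ if they lie in a common set $S$ with $\theta_S\neq0$. Each vertex has at most $\Gamma=\kappa\Delta$ neighbors. A *$j$-junta* is a function of at most $j$ coordinates. The conditional mean
$$m_i^\theta(x)=\mathbb E_{P_\theta}[x_i\mid x_{-i}]=\tanh\Big(\sum_{S\ni i}\theta_Sx^{S\setminus i}\Big)$$
is a $\Gamma$-junta. Define the loss $\mathcal E_\theta(x)=\sum_i(x_i-m_i^\theta(x))^2$. A *pattern* is an assignment to at most $4\Gamma$ coordinates.

The next three lemmas are proved in Appendix A.

**Lemma 2.1.** There are constants $c_0,\eta>0$ such that the following hold for all $\theta,\theta_1,\theta_2\in\mathcal M$.

(a) $c\|\theta_1-\theta_2\|^2\le\sum_i\|m_i^{\theta_1}-m_i^{\theta_2}\|_\infty^2\le C\|\theta_1-\theta_2\|^2$.

(b) Every pattern has $P_\theta$-probability at least $2c_0$, even conditioned on the other coordinates.

(c) $\mathbb E_{P_\theta}\exp\big(\eta(\mathcal E_{\theta_1}-\mathcal E_{\theta_2})\big)\le\exp\big(C\|\theta_1-\theta\|^2-c\|\theta_2-\theta\|^2\big)$.

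Call a distribution *rich* if every pattern has probability at least $c_0$.

**Lemma 2.2.** Let $S_1,S_2,\dots$ be nonempty sets of size at most $\kappa$, possibly repeated, with each vertex in at most $D$ of them. Then $\mathbb E_U\exp(\sum_jb_jx^{S_j})\le\exp(\kappa D\sum_jb_j^2/2)$ for all real $b_j$.

**Lemma 2.3 (Sparsification).** Given a vector $\tilde w$ and an integer $D$, we can efficiently set entries of $\tilde w$ to zero so that the result $w'$ has degree at most $D$, and $\|w'-w\|\le C\sqrt D\,\|\tilde w-w\|$ for every $w$ of degree at most $D$.

Our polynomial approximations come from Cauchy's estimate.

**Lemma 2.4.** Let $\Psi$ be analytic near the disc $|\zeta|\le2$, with values in a finite-dimensional normed space and norm at most $M$ on $|\zeta|=2$. Then its Taylor polynomial of order $j$ about $0$, evaluated at $1$, is within $2^{-j}M$ of $\Psi(1)$.

Indeed, the $i$-th Taylor coefficient has norm at most $2^{-i}M$.

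## 3 Technical overview

The algorithm keeps a list that contains some $\hat\theta$ within distance $r$ of $\theta$, and it repeatedly halves $r$. Each step is a randomized procedure with a small success probability, and the new list comes from repeating it.

### 3.1 Reaching accuracy $O(\sqrt\ell)$

Choose a sparse random set $I$ of vertices, and let $z$ be the spins outside $I$. Given $z$, the spins in $I$ are nearly independent, and their residuals under $\hat\theta$ have a mean vector $a(z)$ whose coordinates are juntas. It therefore suffices to estimate $a(z)$ at $O(\log d)$ points, provided that the error at each point is independent of the dimension.

We add noise to the residuals until $\|a(z)\|^2=O(\ell)$. Their density is then close to a low-degree sum of squares, and we fit such a density to the whole dataset. On the inliers, the fit loses only $O(\ell)$ in log-likelihood. By the chain rule, its sequential predictions are within $O(\sqrt\ell)$ of $a(z)$. Pruning after each step keeps the list short.

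### 3.2 Reaching accuracy $\varepsilon$

Below $\sqrt\ell$, a loss of $O(\ell)$ is too large, and we need three further ideas.

**Removing the temperature.** A random thinning cancels the interactions of $\hat\theta$. The thinned inliers have density at least $e^{H-O(r^2)}$, where $H$ is a sparse polynomial that determines $\theta-\hat\theta$.

**Filtering both sides.** We find a weight function $W$, with $\mathbb E_UW$ close to $1$, such that $\mathbb E_{\rm data}[Wg]\lesssim\mathbb E_U[Wg]$ for all low-degree sums of squares $g$. Restricting the left side to inliers gives
$$\mathbb E_U[We^Hg]\lesssim e^{O(\ell)}\,\mathbb E_U[Wg].$$
The same $W$ appears on both sides, so we can iterate with $g\approx e^{H},e^{2H},\dots$. This yields $\mathbb E_U[We^{\lambda H}]\le e^{O(\lambda\ell)}$. Without $W$, and for $H$ with small coefficients, the exponent would be of order $\lambda^2r^2$. For $\lambda\gg\ell/r^2$, the filter must therefore have cut off the upper tail of $H$.

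**Finding the cut.** Draw $y'$ uniformly, and compute the mean of a noisy copy of $y'$ reweighted by $W$. With probability $e^{-O(\lambda^2r^2)}$, the point $y'$ lies far beyond the cut. The weight then pushes the mean back across the cut, and the displacement reveals the coefficients. We need this event at $O(\log d)$ points, which has probability $d^{-O(\ell^2/r^2)}$.

## 4 Information-theoretic bounds

### 4.1 Warm-up: short lists at low accuracy

**Lemma 4.1 (Pruning).** Let $r\ge\sqrt\ell$, and let $\mathcal L\subseteq\mathcal M$ be a list with error $r$. Suppose that for all $\theta_1,\theta_2\in\mathcal L$, the frequency in $G$ of the event $\mathcal E_{\theta_2}\le\mathcal E_{\theta_1}$ exceeds its probability by at most $\alpha/20$. Then in time $\mathrm{poly}(n,d,|\mathcal L|)$ we can find a sublist of size at most $4/\alpha$ with error $Cr$.

*Proof.* By Lemma 2.1(c) and Markov's inequality, there is a constant $C_0$ such that $P_\theta(\mathcal E_{\theta_2}\le\mathcal E_{\theta_1})\le\alpha/20$ whenever $\|\theta_1-\theta\|\le r$ and $\|\theta_2-\theta_1\|\ge C_0r$.

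Say that $\theta_1\in\mathcal L$ *survives* if some distribution $\nu$ on $X$, with mass at most $1/(\alpha n)$ on each point, satisfies
$$\nu(\mathcal E_{\theta_2}\le\mathcal E_{\theta_1})\le\alpha/10\quad\text{for all }\theta_2\in\mathcal L\text{ with }\|\theta_2-\theta_1\|\ge C_0r .$$
This is a linear program. An element within $r$ of $\theta$ survives, with $\nu$ uniform on $G$. Output a maximal $C_0r$-separated set of survivors. It has error $(C_0+1)r$.

Suppose the output contained $\lceil4/\alpha\rceil\le5/\alpha$ elements. Each would have strictly smallest loss among them on a set of $\nu$-mass at least $1/2$, and so on at least $\alpha n/2$ points. These sets are disjoint and would contain at least $2n$ points in total, which is impossible. ∎

### 4.2 List size lower bound

*Proof of Theorem 1.4.* Let $s=\lfloor K/20\rfloor$ and $\gamma=\ell/(2s)$. For small $\varepsilon$ we have $s\ge K/40$ and $\gamma\le\beta$. For each $s$-element set $B$, let $\theta^B$ have field $\gamma$ on $B$ and no other nonzero entry. Then $P_{\theta^B}\le e^{\gamma s}U=\alpha^{-1/2}U$.

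Hence $U$ is a mixture in which $P_{\theta^B}$ has weight $\sqrt\alpha$. For $n\ge C/\alpha$, a sample of $n$ points from this mixture contains at least $\alpha n$ points of that component with probability $0.99$. So for every $B$, the adversary can make the law of the dataset $0.01$-close to $U^n$ in total variation.

An $s$-set meets at most $2^sd^{s/2}$ of the $s$-sets in more than $s/2$ elements. A greedy choice therefore gives
$$\frac{(d/s)^s}{2^sd^{s/2}}\ge d^{s/4}$$
sets with pairwise intersections of size at most $s/2$. Their parameters are at distance at least $\gamma\sqrt s>2\varepsilon$ from one another. On input $U^n$, the list must approximate each of them with probability $0.49$, and one list element approximates at most one of them. The expected list size is thus at least $0.49\,d^{s/4}$. ∎

**Dense models.** For $\sigma\in\{\pm1\}^d$, consider the Ising model proportional to $\exp(-\langle\sigma,x\rangle^2/(4d))$. Its couplings are $-\sigma_i\sigma_j/(2d)$, so it satisfies Dobrushin's condition. By Jensen's inequality, its density is at most $e^{1/4}\le\alpha^{-1/2}$. There are $e^{\Omega(d)}$ vectors $\sigma$ with pairwise Hamming distances in $[d/4,3d/4]$, and their parameters are $\sqrt3/4$-separated. By the same argument, error $1/5$ requires a list of size $e^{\Omega(d)}$.

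## 5 Efficient list-decodable learning

This section proves Theorem 1.3.

### 5.1 Setup and regularity conditions

**Radii and rounding.** The algorithm uses those radii $r=2^{-j}\beta\sqrt{(\Delta+1)d}$, $j\ge0$, that exceed $\varepsilon$. Let $\mathcal M_\circ\subseteq\mathcal M$ consist of the vectors whose entries are multiples of $\varepsilon/(Q\sqrt{(\Delta+1)d})$. Then $\log|\mathcal M_\circ|=O(d\log(d/\varepsilon))$.

To *round* a vector $\tilde\theta$, clip its entries to $[-\beta,\beta]$, sparsify it to degree $\Delta$, and move its entries toward zero onto this grid. The result lies in $\mathcal M_\circ$ and is within $C\|\tilde\theta-\theta\|+\varepsilon/Q$ of $\theta$.

**Sums of squares.** Let $k_0$ be an integer that is a sufficiently large multiple of $K$, where the multiple depends on $Q$. Put $k=(2\Gamma+1)k_0$ and $N=(d+1)^k$. Let $\Sigma$ be the cone of sums of squares of polynomials of degree at most $k$ on $\{\pm1\}^d$.

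Each $g\in\Sigma$ equals $\Phi^\top M\Phi$ with $M\succeq0$, where $\Phi$ lists the at most $N$ monomials of degree at most $k$. Since $\mathbb E_Ug=\operatorname{tr}M$, we have $0\le g\le N\,\mathbb E_Ug$. Each search over $\Sigma$ below is a generalized eigenvalue problem.

**Two random maps.** Given $\hat\theta\in\mathcal M_\circ$, we transform a data point $x$ in one of two ways.

- *Residuals.* Let $I$ contain no two neighbors in $\hat\theta$, let $r\ge Q\sqrt\ell$, and put $\rho=Q\sqrt\ell/(8r)$. Output $(z,y)$, where $z=x_{[d]\setminus I}$ and the signs $y_i$, $i\in I$, are drawn independently with means $\rho(x_i-m_i^{\hat\theta}(z))$.
- *Thinning.* Independently declare each set $S$ *closed* with probability $\exp(-|\hat\theta_S|-\hat\theta_Sx^S)$, and *open* otherwise. Let $R$ be the set of vertices that lie in no open set. Output $\tilde x$, which equals $x$ on $R$ and has fresh uniform signs elsewhere.

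Each data point receives one independent random seed, which drives both maps throughout the algorithm. We also draw a reference set $X'$ of $n$ uniform points. A *weight function* is a product of at most $N^2$ factors $1-g/N$, with $g\in\Sigma$ and $\mathbb E_Ug\le1$.

**Lemma 5.1 (Regularity).** Let $n\ge N^{C}$. With probability $0.999$, the average over $G$ of each function below is within $1/N$ of its expectation. This holds simultaneously for all $\hat\theta,\theta_1,\theta_2\in\mathcal M_\circ$, all $I$ and all radii.

1. The indicators of patterns, and of the events $\mathcal E_{\theta_2}\le\mathcal E_{\theta_1}$.
2. The functions $\frac g{1+f}(z,y)-\mathbb E[\frac g{1+f}\mid z]$, for $f,g\in\Sigma$ with $\mathbb E_Uf,\mathbb E_Ug\le2$.
3. The functions $\mathbf 1\{S\cap R=B\}\,x^{S\setminus B}$, for $B\subseteq S$ and $|S|\le\kappa$.
4. The functions $(Wg)(\tilde x)$, for weight functions $W$ and $g\in\Sigma$ with $\mathbb E_Ug\le1$.

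On the same event, the average over $X'$ of each function $Wg$ in item 4 is within $1/N$ of $\mathbb E_U[Wg]$.

*Proof.* These functions are bounded by $2N$. They are indexed by a discrete parameter with at most $\exp(N^C)$ values and by at most $N^C$ matrix entries in $[-2,2]$. They are $N^C$-Lipschitz in those entries. So they have a $1/(4N)$-net in the supremum norm of size $\exp(N^C)$. The inliers, together with their seeds, are independent and identically distributed, and $1/\alpha\le N$. Apply Hoeffding's inequality and a union bound. ∎

We condition on this event from now on. It covers every $\hat\theta\in\mathcal M_\circ$, so the dependence of $\hat\theta$ on the data causes no difficulty.

### 5.2 From single points to local functions

Both steps of the algorithm estimate a vector $a(z)$ well under a law that we cannot sample from. The next lemma shows that this is enough.

**Lemma 5.2.** Let $a=(a_i)_{i\in I}$ be unknown $2\Gamma$-juntas. Suppose we can sample pairs $(z,b)$, with $b\in\mathbb R^I$, from a law $\mathsf A$. Suppose there is a law $\mathsf J$ under which $z$ is rich, and such that
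$$\mathbb E_{\mathsf J}\|b-a(z)\|^2\le\sigma^2,\qquad \mathbb E_{\mathsf A}(d\mathsf J/d\mathsf A)^2\le e^L$$
for some $L\ge1$. Then, from $O(\log d)$ samples and in polynomial time, we can output $2\Gamma$-juntas $\hat a_i$ such that $\sum_i\|\hat a_i-a_i\|_\infty^2\le C\sigma^2$ with probability $d^{-O(L)}$.

*Proof.* Draw $T=\lceil C\log d\rceil$ pairs $(z_t,b_t)$. Let $\hat a_i$ minimize $\sum_t(\hat a_i(z_t)-b_{t,i})^2$ over all $2\Gamma$-juntas, which we do by trying every set of coordinates.

Let $E$ be the event that every pattern occurs in at least $c_0T/2$ of the $z_t$, and that $\sum_t\|b_t-a(z_t)\|^2\le4T\sigma^2$. Since $\hat a_i-a_i$ is a $4\Gamma$-junta, on $E$ we have
$$\frac{c_0T}2\|\hat a_i-a_i\|_\infty^2\le\sum_t(\hat a_i-a_i)^2(z_t)\le4\sum_t(b_{t,i}-a_i(z_t))^2 .$$
Summing over $i$ gives the error bound.

Chernoff's and Markov's inequalities give $\mathsf J^T(E)\ge1/2$. By Cauchy–Schwarz, $\mathsf A^T(E)\ge e^{-LT}/4$. ∎

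### 5.3 The coarse step

**Lemma 5.3.** Let $\hat\theta\in\mathcal M_\circ$ satisfy $\|\hat\theta-\theta\|\le r$, for a radius $r\ge Q\sqrt\ell$. In time $\mathrm{poly}(n)$ we can output $\theta'\in\mathcal M_\circ$ such that $\|\theta'-\theta\|\le Cr/\sqrt Q$ with probability $d^{-O(\ell)}$.

*Proof.* **Coloring.** Put $\delta_i=m_i^\theta-m_i^{\hat\theta}$, so that $\sum_i\|\delta_i\|_\infty^2\le Cr^2$. Color the vertices independently and uniformly with $Q$ colors. A vertex *clashes* if it has the same color as one of its neighbors in $\theta$ or in $\hat\theta$. By Markov's inequality, with probability at least $1/2$,
$$\sum_{i\text{ clashes}}\|\delta_i\|_\infty^2\le Cr^2/Q.\tag{1}$$

Fix a color. Let $I$ be the set of vertices of this color with no $\hat\theta$-neighbor of the same color. Let $I_0\subseteq I$ be the non-clashing ones. Define
$$a_i=\rho\delta_i\ \ (i\in I_0),\qquad a_i=0\ \ (i\in I\setminus I_0),\qquad \xi^2=\rho^2\sum_{i\in I\setminus I_0}\|\delta_i\|_\infty^2 .$$
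Each $a_i$ is a $2\Gamma$-junta of $z$. For all $z$ we have $|a_i(z)|\le1/4$ and $\|a(z)\|^2=O(\ell)$.

Apply the residual map to every data point. For an inlier, the density of $y$ given $z$ is
$$p(z,y)=\prod_{i\in I}(1+\pi_iy_i),\qquad\pi_i=\mathbb E[y_i\mid z,y_{<i}].$$
Each $y_j$ depends on $x$ only through $x_j$ and $z$. Hence $\pi_i$ is a conditional average of $\rho\delta_i(x)$. It follows that $|\pi_i|\le\rho\|\delta_i\|_\infty\le1/4$ for all $i\in I$, and $\pi_i=a_i(z)$ for $i\in I_0$. Averaging over one coordinate at a time gives $\mathbb E_yp^2\le\prod_i(1+\rho^2\|\delta_i\|_\infty^2)=e^{O(\ell)}$.

**Fitting a density.** Let
$$\mathcal F=\{f\in\Sigma:\ \mathbb E_Uf+\mathbb E_{z\in X}\mathbb E_yf\le2\}.$$
Its members take values in $[0,2N]$. Start with $f=0$. While some $g\in\mathcal F$ has $\mathbb E_X[g/(1+f)]>2$, replace $f$ by $f+(g-f)/(4N^2)$.

Along the segment from $f$ to $g$, the objective $\mathbb E_X\log(1+f)$ has initial derivative greater than $1$ and second derivative at least $-4N^2$. Each update therefore increases it by at least $1/(8N^2)$. The objective is at most $\log(1+2N)$, so the loop stops after $\mathrm{poly}(N)$ updates.

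Put $F=1+f$ and $\bar F(z)=\mathbb E_yF$. Restricting to $G$ and using item 2 of Lemma 5.1, we get
$$\mathbb E_{z\in G}\mathbb E_y[pg/F]\le3/\alpha\quad\text{for all }g\in\mathcal F,\qquad\mathbb E_{z\in G}\bar F\le3/\alpha.\tag{2}$$

**Choosing a test function.** Let $t=\prod_i(1+a_i(z)y_i)$ and $\Psi(\zeta)=\prod_i(1+\zeta a_i(z)y_i)^{1/2}$. The function $\Psi$ is analytic for $|\zeta|<4$. For each fixed $z$ and $|\zeta|=2$,
$$\mathbb E_y|\Psi(\zeta)|^4=\prod_i(1+4a_i(z)^2)=e^{O(\ell)}.$$
Let $q$ be the Taylor polynomial of $\Psi$ of order $k_0$, evaluated at $\zeta=1$. It is a polynomial of degree at most $k$ in $(z,y)$. By Lemma 2.4, $\|q-\sqrt t\|_4\le2^{-k_0}e^{O(\ell)}$ for every $z$.

In particular $\mathbb E_yq^2\le4$ for every $z$, so $q^2/4\in\mathcal F$. We have $t\le2q^2+2(q-\sqrt t)^2$ and $F\ge1$. So (2) and the choice of $k_0$ give
$$\mathbb E_{z\in G}\mathbb E_y[pt/F]\le24/\alpha+2\max_z\|p\|_2\|q-\sqrt t\|_4^2\le25/\alpha.\tag{3}$$

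**Predicting.** Write $F/\bar F=\prod_i(1+b_iy_i)$, where $b_i(z,y_{<i})$ is the conditional mean of $y_i$ under the density $F/\bar F$. Each $b_i$ is a ratio of partial averages of the polynomial $F$, so we can compute it.

Let $\mathsf J$ draw $z$ from a random point of $G$, and then draw $y$ with density $t$. Then
$$\mathbb E_{\mathsf J}\log\frac{t}{F/\bar F}=\mathbb E_{\mathsf J}\log\frac tp+\mathbb E_{\mathsf J}\log\frac pF+\mathbb E_{\mathsf J}\log\bar F\le\xi^2+\log\frac{25}\alpha+\log\frac3\alpha .$$
Here the first term equals $-\frac12\sum_{i\in I\setminus I_0}\mathbb E\log(1-\pi_i^2)$, which is at most $\xi^2$. The other two are bounded by Jensen's inequality, (3) and (2).

The left side is an average KL divergence. The chain rule and Pinsker's inequality therefore give
$$\mathbb E_{\mathsf J}\|b-a(z)\|^2\le2\xi^2+C\ell .$$

Let $\mathsf A$ draw $z$ from a random point of $X$ and $y$ uniformly. Then $\mathbb E_{\mathsf A}(d\mathsf J/d\mathsf A)^2\le\alpha^{-1}\max_z\mathbb E_yt^2=e^{O(\ell)}$. Under $\mathsf J$, the point $z$ is rich by item 1 of Lemma 5.1. With probability $d^{-O(\ell)}$, Lemma 5.2 returns juntas with $\sum_{i\in I}\|\hat a_i-a_i\|_\infty^2\le C(\xi^2+\ell)$.

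**Recovering the parameters.** Do this for all $Q$ colors, and set $\hat a_i=0$ at the remaining vertices. Put $\tilde m_i=m_i^{\hat\theta}+\hat a_i/\rho$. If (1) holds and every color succeeds, then
$$\sum_i\|\tilde m_i-m_i^\theta\|_\infty^2\le CQ\ell/\rho^2+Cr^2/Q\le Cr^2/Q .$$
Clip each $\tilde m_i$ to absolute value at most $\tanh((\Delta+1)\beta)$. Let $\tilde\theta_S$ be the Fourier coefficient of $x^{S\setminus i}$ in $\operatorname{artanh}\tilde m_i$, where $i=\min S$. The function $\operatorname{artanh}$ is Lipschitz on this range, so Parseval's identity gives $\|\tilde\theta-\theta\|^2\le Cr^2/Q$. Round $\tilde\theta$ to obtain $\theta'$. ∎

### 5.4 Thinning to infinite temperature

In Sections 5.4–5.7, fix $\hat\theta\in\mathcal M_\circ$ with $\|\hat\theta-\theta\|\le r$, for a radius $\varepsilon<r<Q\sqrt\ell$. Put
$$u=\theta-\hat\theta,\qquad\ell'=\ell+r^2,\qquad\lambda=\lceil Q^2\ell'/r^2\rceil .$$
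Then $r\le C\ell'$ and $\lambda^2r^2=O(\ell^2/r^2)=O(K)$.

Apply the thinning map to $x\sim P_\theta$. For $\emptyset\ne B\subseteq S$, define
$$A_{B,S}=\mathbb E\big[\mathbf 1\{S\cap R=B\}\,x^{S\setminus B}\big],$$
and let the other entries of $A$ be zero. Put $w=Au$ and $H=H_w$.

We will use the following bound. Suppose a matrix $E$ is supported on pairs $B\subseteq S$, and a vector $u'$ has degree at most $C$. Then
$$\|Eu'\|\le C\max_{B,S}|E_{B,S}|\cdot\|u'\|.\tag{4}$$
This holds because each row meets at most $C$ nonzero entries of $u'$, and each column has at most $2^\kappa$ nonzero entries.

In particular, $\|w\|\le Cr$. Every set in the support of $w$ is contained in a set in the support of $u$. So $w$ has degree at most $C$, and each vertex has at most $2\Gamma$ neighbors in $w$.

**Lemma 5.4.** The density of $\tilde x$ is everywhere at least $e^{H-Cr^2}$. Moreover, $A_{S,S}\ge c$ for all $S$.

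*Proof.* Let $\mathcal O$ be the family of open sets. The probability of $(x,\mathcal O)$ is proportional to
$$e^{H_u(x)}\prod_{S\in\mathcal O}\big(e^{\hat\theta_Sx^S}-e^{-|\hat\theta_S|}\big)\prod_{S\notin\mathcal O}e^{-|\hat\theta_S|}.$$
Only the first factor depends on $x_R$. Hence, given $\omega=(\mathcal O,x_{[d]\setminus R})$, the point $\tilde x$ has density $e^{H_\omega}/\mathbb E_Ue^{H_\omega}$, where
$$H_\omega(\tilde x)=\sum_{S:\,S\cap R\ne\emptyset}u_S\,x^{S\setminus R}\,\tilde x^{S\cap R}.$$
Lemma 2.2 gives $\mathbb E_Ue^{H_\omega}\le e^{Cr^2}$. Also $\mathbb E_\omega H_\omega=H$, by the definition of $A$. Averaging over $\omega$ and applying Jensen's inequality proves the first claim.

For the second, each set is closed with probability at least $e^{-2\beta}$. At most $\kappa(\Delta+1)$ sets that meet $S$ can be open. So $A_{S,S}=\Pr(S\subseteq R)\ge e^{-2\beta\kappa(\Delta+1)}$. ∎

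### 5.5 A two-sided filter

Thin every data point, and let $\mathbb E_X$ now denote the average over the thinned points. Put $B_0=12/c_0$.

> **Algorithm 1 (Two-sided filter).** Start with $W\equiv1$. While some $g\in\Sigma$ with $\mathbb E_Ug=1$ satisfies
> $$\mathbb E_X[Wg]>B_0\,\mathbb E_{X'}[Wg]+1/N,$$
> replace $W$ by $W\cdot(1-g/N)$.

**Lemma 5.5.** Algorithm 1 runs in time $\mathrm{poly}(n)$. It returns a weight function $W$ with
$$\mathbb E_UW\ge1-c_0/6,\qquad\mathbb E_U[We^{4\lambda H}]\le e^{C\lambda\ell'}.$$

*Proof.* Each update decreases $\mathbb E_XW$ by more than $1/N^2$, so there are at most $N^2$ updates. It decreases $\mathbb E_{X'}W$ by at most $1/B_0$ times as much as it decreases $\mathbb E_XW$. By Lemma 5.1, $\mathbb E_U(1-W)\le1/B_0+1/N\le c_0/6$.

Now combine the stopping condition, item 4 of Lemma 5.1, the bound $|G|\ge\alpha n$ and Lemma 5.4. They give
$$\mathbb E_U[We^Hg]\le e^{C\ell'}\big(\mathbb E_U[Wg]+\mathbb E_Ug/N\big)\qquad\text{for all }g\in\Sigma.\tag{5}$$

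Let $M_j=\mathbb E_U[We^{jH}]$. For $0\le j<4\lambda$, let $q_j$ be the Taylor polynomial of the exponential function of order $k_0$, evaluated at $jH/2$. It has degree at most $k$. By Lemma 2.2, $\|e^{\zeta jH/2}\|_4\le e^{C\lambda^2r^2}=e^{O(K)}$ for $|\zeta|\le2$. So Lemma 2.4 gives $\|q_j-e^{jH/2}\|_4\le2^{-k_0}e^{O(K)}$.

We also have $1\le\|e^H\|_2\le e^{Cr^2}$. The choice of $k_0$ therefore ensures that
$$\|e^H\|_2\,\|q_j-e^{jH/2}\|_4^2\le1,\qquad\mathbb E_Uq_j^2\le N .$$
It follows that
$$M_{j+1}\le2\,\mathbb E_U[We^Hq_j^2]+2,\qquad\mathbb E_U[Wq_j^2]\le2M_j+2 .$$
Applying (5) with $g=q_j^2$ yields $M_{j+1}\le2e^{C\ell'}(2M_j+3)+2$. Since $M_0\le1$ and $\ell'\ge\log2$, induction gives $M_j\le e^{Cj\ell'}$ for all $j\le4\lambda$. ∎

### 5.6 Reading a direction off the weights

The next lemma concerns only the uniform cube. If a weight function of large mass suppresses the exponential moment in a direction $h$, then $h$ can be found from the weight function alone.

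**Lemma 5.6.** There is a randomized procedure that takes a number $s$, a point $y'\in\{\pm1\}^I$, and oracle access to a function $V:\{\pm1\}^I\to[0,1]$. It runs in time $\mathrm{poly}(d,e^{s^2})$ and outputs $\hat h\in\mathbb R^I$. Suppose that
$$\mathbb E_yV\ge\tfrac12,\qquad\|h\|_\infty\le\tfrac12,\qquad\|h\|\le s,\qquad\mathbb E_y[Ve^{2\langle h,y\rangle}]\le e^L$$
for some vector $h$ and some $L\ge0$. Then there is a density for $y'$, with second moment at most $e^{C(1+s^2)}$, under which
$$\mathbb E\|\hat h-h\|^2\le C(L+s+1).$$

*Proof.* **The estimator.** Let $\chi(y,y')=\prod_i(1+y_iy_i'/2)$ and $\gamma=\operatorname{artanh}(1/2)$. Define
$$\psi(y')=\mathbb E_y[V\chi],\qquad\mu(y')=\mathbb E_y[V\chi\,y]/\psi(y').$$
Let $\hat h_i\in[-\frac12,\frac12]$ minimize $|\tanh(\gamma y_i'-\hat h_i)-\mu_i(y')|$. Then
$$|\hat h_i-h_i|\le C\,|\mu_i(y')-\tanh(\gamma y_i'-h_i)|.\tag{6}$$
We first assume that $\mu$ is computed exactly.

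**Two joint laws.** Put $v_i=\tanh h_i$, so that $|v_i|<1/2$. Write $t_v(y)=\prod_i(1+v_iy_i)$, which is proportional to $e^{\langle h,y\rangle}$. Note that $\mathbb E_{y'}[\chi\,t_{2v}(y')]=t_v(y)$. So, with $Z=\mathbb E_y[Vt_v]$, both of the following are probability densities for $(y,y')$:
$$J=\frac{V(y)\,\chi(y,y')\,t_{2v}(y')}{Z},\qquad J_0=\frac{\chi(y,y')\,t_{2v}(y')}{t_v(y)} .$$
They give the same conditional law to $y'$ given $y$. Under $J_0$, the point $y$ is uniform. Under $J$, it has density $\nu=Ve^{\langle h,y\rangle}/Z_1$, where $Z_1=\mathbb E_y[Ve^{\langle h,y\rangle}]$.

Since $\mathbb E_y|\langle h,y\rangle|\le s$ and $\mathbb E_yV\ge1/2$, Jensen's inequality gives $Z_1\ge\frac12e^{-2s}$. Using $V^2\le V$, we obtain
$$\mathrm{KL}(J\|J_0)=\mathrm{KL}(\nu\|U)\le\log\mathbb E_y\nu^2\le L+4s+2 .$$

**Conditioning on $y'$.** Under $J$, the conditional mean of $y$ given $y'$ is $\mu(y')$. Under $J_0$, the conditional law of $y$ given $y'$ is a product measure with means $\tanh(\gamma y_i'-h_i)$.

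The divergence from a product measure is at least the sum of the divergences of the marginals. So the chain rule and Pinsker's inequality give
$$\mathbb E_J\sum_i\big(\mu_i(y')-\tanh(\gamma y_i'-h_i)\big)^2\le2\,\mathrm{KL}(J\|J_0).$$
Together with (6), this proves the error bound.

Under $J$, the point $y'$ has density $t_{2v}\psi/Z\le t_{2v}/Z$. We have $\mathbb E\,t_{2v}^2\le e^{4s^2}$, and
$$Z=\frac{Z_1}{\prod_i\cosh h_i}\ge Z_0:=\tfrac12e^{-2s-s^2/2}.$$
This proves the bound on the second moment.

**Computing $\mu$.** The numerator and denominator of $\mu_i$ are expectations of bounded variables under the product measure with means $y'/2$. Estimate all of them by sampling, to additive error $Z_0/(4d^2)$, with failure probability $1/d$. This gives each $\mu_i$ to within $1/d$, unless the sampling fails or $\psi(y')<Z/d$. The latter event has $J$-probability at most $1/d$. Since $\|\hat h-h\|^2\le d$ always holds, the error bound changes only in its constant. ∎

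### 5.7 The fine step

**Lemma 5.7.** In time $\mathrm{poly}(n)$ we can output $\theta'\in\mathcal M_\circ$ such that $\|\theta'-\theta\|\le Cr/\sqrt Q$ with probability $d^{-O(\ell^2/r^2)}$.

*Proof.* Compute $W$ by Algorithm 1. We estimate $w$ first, and then $u$.

**Heavy vertices.** Call $i$ *heavy* if $\sum_{S\ni i}|w_S|>1/(2\lambda)$. There are at most $C\lambda^2r^2$ heavy vertices. Guess them at random. Also guess the nonzero entries $w_S$ whose sets contain a heavy vertex, to accuracy $r/\sqrt{Qd}$. Since $|w_S|\le Cr$, there are $d^{O(1)}$ choices for each heavy vertex. The guess is correct with probability $d^{-O(\lambda^2r^2)}$, and its total squared error is then at most $Cr^2/Q$.

**Coloring.** Color the vertices at random with $Q$ colors. Call a set *rainbow* if its vertices have distinct colors. With probability at least $1/2$,
$$\sum_{S\text{ not rainbow}}w_S^2\le Cr^2/Q.\tag{7}$$

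Fix a color, and let $I$ be the set of its non-heavy vertices. Write points of the cube as $(z,y)$ with $y\in\{\pm1\}^I$. Split $H$ according to whether $|S\cap I|$ is zero, one, or larger:
$$H(z,y)=H_0(z)+\langle a(z),y\rangle+H_2(z,y).$$
The $a_i$ are $2\Gamma$-juntas, with $|a_i|\le1/(2\lambda)$ and $\|a(z)\|\le Cr$. Put $\xi^2=\sum_{|S\cap I|\ge2}w_S^2$.

**Estimating $a$.** Call $z$ *typical* if
$$\mathbb E_yW\ge\tfrac12,\qquad H_0(z)\ge-Cr,\qquad\mathbb E_y[We^{4\lambda H}]\le e^{C\lambda\ell'}.$$
For large enough $C$, each condition fails for at most a $c_0/3$ fraction of all $z$. For the first and third this follows from Lemma 5.5 and Markov's inequality. For the second it follows from $\mathbb E_UH_0^2\le\|w\|^2$. By Lemma 2.1(b) with $\theta=0$, the uniform distribution on typical $z$ is rich.

For typical $z$, Cauchy–Schwarz and Lemma 2.2 give
$$\mathbb E_y[We^{2\lambda\langle a(z),y\rangle}]\le e^{-2\lambda H_0(z)}\big(\mathbb E_y[We^{4\lambda H}]\big)^{1/2}\big(\mathbb E_ye^{-4\lambda H_2}\big)^{1/2}\le e^{C\lambda\ell'+C\lambda^2\xi^2}.$$
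So Lemma 5.6 applies with $V=W(z,\cdot)$, $h=\lambda a(z)$ and $s=C\lambda r$. Put $b=\hat h/\lambda$.

Let $\mathsf A$ draw $z$ and $y'$ uniformly. Let $\mathsf J$ draw a uniform typical $z$, and then draw $y'$ from the density given by Lemma 5.6. Then
$$\mathbb E_{\mathsf J}\|b-a(z)\|^2\le C(\ell'/\lambda+\xi^2)\le C(r^2/Q^2+\xi^2),\qquad\mathbb E_{\mathsf A}(d\mathsf J/d\mathsf A)^2\le e^{O(\lambda^2r^2)}.$$
With probability $d^{-O(\lambda^2r^2)}$, Lemma 5.2 returns juntas with $\sum_{i\in I}\|\hat a_i-a_i\|_\infty^2\le C(r^2/Q^2+\xi^2)$.

**Estimating $w$.** Do this for every color, and define $\tilde w_S$ as follows.

- If $S$ contains a heavy vertex, use the guessed value.
- If $S$ is rainbow and has no heavy vertex, use the coefficient of $z^{S\setminus i}$ in $\hat a_i$, where $i=\min S$. The same coefficient of $a_i$ is $w_S$.
- Otherwise, use zero.

By (7), the values of $\xi^2$ for the different colors sum to at most $Cr^2/Q$. If every step succeeds, Parseval's identity and (7) give $\|\tilde w-w\|^2\le Cr^2/Q$.

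**Estimating $u$.** Choose $O(\log d)$ random data points, and let $\hat A$ be the empirical version of $A$ on them. With probability $d^{-O(\ell)}$, they are all inliers and every entry of $\hat A-A$ is at most $1/Q$ in absolute value. This follows from item 3 of Lemma 5.1 and Hoeffding's inequality. For large $Q$, Lemma 5.4 and (4) then give
$$\hat A_{B,B}\ge c,\qquad\|\tilde w-\hat Au\|\le Cr/\sqrt Q .$$

We solve this triangular system one level at a time, for $j=\kappa,\dots,1$. For $|B|=j$, put
$$\tilde u_B=\Big(\tilde w_B-\sum_{S\supsetneq B}\hat A_{B,S}\,\hat u_S\Big)\Big/\hat A_{B,B}.$$
Obtain level $j$ of $\hat u$ by sparsifying this vector to degree $2\Delta$. We have
$$\hat A_{B,B}(\tilde u_B-u_B)=(\tilde w-\hat Au)_B+\sum_{S\supsetneq B}\hat A_{B,S}(u_S-\hat u_S).$$
The higher levels of $u-\hat u$ have degree at most $C$. By (4) and Lemma 2.3, the error at level $j$ is at most $Cr/\sqrt Q$ plus $C$ times the error at the higher levels. There are $\kappa$ levels, so $\|\hat u-u\|\le Cr/\sqrt Q$.

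Round $\hat\theta+\hat u$ to obtain $\theta'$. The overall success probability is $d^{-O(\lambda^2r^2+\ell)}=d^{-O(\ell^2/r^2)}$. ∎

### 5.8 Combining ingredients: proof of Theorem 1.3

Start with the list $\{0\}$, which has error $r=\beta\sqrt{(\Delta+1)d}$. Let $T=O(\log(d/\varepsilon))$ be the number of radii. While $r>\varepsilon$, do the following and then halve $r$.

- If $r\ge Q\sqrt\ell$, run Lemma 5.3 on each list element $d^{O(\ell)}\log(1000T)$ times. Prune the outputs by Lemma 4.1, with radius $Cr/\sqrt Q\ge\sqrt\ell$.
- If $r<Q\sqrt\ell$, run Lemma 5.7 on each list element $d^{O(\ell^2/r^2)}\log(1000T)$ times, and keep all the outputs.

The hypothesis of Lemma 4.1 holds by item 1 of Lemma 5.1. Suppose the current list has error $r$. In either case, the new list has error $Cr/\sqrt Q$, except with probability $1/(1000T)$. The constant $C$ does not depend on $Q$, so we can fix $Q$ large enough that $C/\sqrt Q\le1/2$. A union bound, including the event of Lemma 5.1, shows that the final list has error $\varepsilon$ with probability at least $0.99$.

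After the coarse steps the list has at most $4/\alpha$ elements. There are $O(\log(2+K))$ fine steps. Their exponents $\ell^2/r^2$ form a geometric sequence with sum $O(K)$. The final list size is therefore at most
$$\frac4\alpha\cdot d^{O(K)}\cdot\big(\log(1000T)\big)^{O(\log(2+K))}=d^{O(K)} .$$
The total number of runs is also $d^{O(K)}$, and each takes time $\mathrm{poly}(n)$. Finally, Lemma 5.1 requires $n\ge N^C=d^{O(K)}$. ∎

## A Deferred proofs

### A.1 Proof of Lemma 2.1

(a) The function $\sum_{S\ni i}(\theta_1-\theta_2)_Sx^{S\setminus i}$ has at most $2\Delta+1$ nonzero coefficients. Its supremum norm is therefore comparable to their Euclidean norm. Also, $\tanh$ is bi-Lipschitz on $[-(\Delta+1)\beta,(\Delta+1)\beta]$. Summing over $i$ counts each set between $1$ and $\kappa$ times.

(b) Each value of a spin has probability at least $c$ given all the other spins. By averaging, the same holds given any subset of them. Apply the chain rule to the at most $4\Gamma$ spins of the pattern.

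(c) Fix $\theta'\in\mathcal M$, and put $\delta_i=m_i^\theta-m_i^{\theta'}$. Then
$$\mathcal E_{\theta'}-\mathcal E_\theta=\sum_iY_i,\qquad Y_i=\delta_i^2+2\delta_i(x_i-m_i^\theta),\qquad|Y_i|\le6\|\delta_i\|_\infty .$$
The variable $Y_i$ depends only on the block $B_i$ formed by $i$ and its neighbors in $\theta$ and $\theta'$. Partition $[d]$ into $C_1\le C$ classes, so that vertices in one class are at distance at least $4$ in the union of the two graphs.

Within a class, the blocks are disjoint and non-adjacent. They are therefore independent given the spins outside their union. The term $\delta_i(x_i-m_i^\theta)$ has conditional mean zero, because $\delta_i$ does not depend on $x_i$. By (b), the conditional mean of $Y_i$ lies between $c\|\delta_i\|_\infty^2$ and $\|\delta_i\|_\infty^2$.

Apply Hoeffding's lemma within each class, with exponent $\pm2C_1\eta$, and Hölder's inequality across the classes. For a small constant $\eta$, this and (a) give
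$$\mathbb Ee^{2\eta(\mathcal E_{\theta'}-\mathcal E_\theta)}\le e^{C\|\theta'-\theta\|^2},\qquad\mathbb Ee^{-2\eta(\mathcal E_{\theta'}-\mathcal E_\theta)}\le e^{-c\|\theta'-\theta\|^2}.$$
Use the first bound for $\theta_1$ and the second for $\theta_2$, and apply Cauchy–Schwarz. ∎

### A.2 Proof of Lemma 2.2

Greedily split the sets into $\kappa D$ classes of pairwise disjoint sets. Within a class, the $x^{S_j}$ are independent uniform signs. Apply Hölder's inequality across the classes, and use $\cosh b\le e^{b^2/2}$. ∎

### A.3 Proof of Lemma 2.3

Keep every singleton. Keep a larger set $S$ only if, at each $i\in S$, it is among the $D$ non-singleton sets containing $i$ with the largest values of $|\tilde w|$. Break ties by a fixed order. The result has degree at most $D$.

Deleting a set with $w_S=0$ cannot increase the error. Suppose that a set with $w_S\ne0$ is deleted because of the vertex $i$. Since $w$ has degree at most $D$, one of the top $D$ sets $S'$ at $i$ has $w_{S'}=0$. Then
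$$|w_S|\le|w_S-\tilde w_S|+|\tilde w_{S'}-w_{S'}| .$$
Each $S'$ is used in this way at most $\kappa D$ times. Square and sum. ∎

### A.4 Proof of Corollary 1.5

Run Theorem 1.3 with error $c\varepsilon$, for a small constant $c$. Let $\theta_1$ be a list element that achieves this error. Output the list element with the least total loss on the $n_2$ trusted samples.

By Lemma 2.1(c), an element $\theta_2$ with $\|\theta_2-\theta\|>\varepsilon$ has total loss at most that of $\theta_1$ with probability at most $e^{-cn_2\varepsilon^2}$. A union bound over the $d^{O(K)}$ elements shows that $n_2=O(K\log d/\varepsilon^2)$ suffices.

For the lower bound, use the $d^{\Omega(K)}$ models from Section 4.2. Up to total variation distance $0.01$, the untrusted data has the same law for all of them. Each satisfies $\mathrm{KL}(P_{\theta^B}\|U)\le s\gamma^2=O(\varepsilon^2)$. Fano's inequality gives $n_2=\Omega(K\log d/\varepsilon^2)$. ∎

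### A.5 Proof of Corollary 1.6

Let $f=\sqrt{P_{\theta'}/P_\theta}$, and let $\mathrm{BC}(P,P')=\sum_x\sqrt{P(x)P'(x)}$. Then
$$d_{\rm TV}(P_\theta,P_{\theta'})^2\le1-\mathrm{BC}(P_\theta,P_{\theta'})^2=\operatorname{Var}_{P_\theta}f .$$
The same identity for the conditional laws of $x_i$ gives
$$\mathbb E_{P_\theta}\operatorname{Var}(f\mid x_{-i})=\mathbb E_{P_{\theta'}}\Big[1-\mathrm{BC}\big(P_\theta(\cdot\mid x_{-i}),P_{\theta'}(\cdot\mid x_{-i})\big)^2\Big]\le C\|m_i^\theta-m_i^{\theta'}\|_\infty^2 .$$
The last step uses that the conditional probabilities are bounded away from zero. Sum over $i$, and apply the assumed inequality and Lemma 2.1(a). ∎
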